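# Convergence and Exact Rates of the Robust Variable Step-Size NLMS Algorithm in I.I.D. Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—The robust variable step-size NLMS algorithm is analyzed without approximations for a time-invariant system. The input is stationary, ergodic, integrable and of full rank. The noise is i.i.d. and independent of the input, with zero median and a bounded, continuous, positive density. It need not have any moment. We prove that the filter converges almost surely to the true system, and that its step-size, multiplied by the iteration number $n$, has an explicit nondegenerate limit law. If the density is also Hölder at zero and two input averages converge at a polynomial rate, we find the exact almost sure decay exponent of the squared misalignment. It is $\min(1,2\lambda/m)$, where $\lambda$ depends only on the input and $m$ only on the memory factor. Under the same conditions and for $m<2\lambda$, the misalignment multiplied by $\sqrt n$ converges in law to an explicit Gaussian mixture.**

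***Index Terms*—Adaptive filtering, almost sure convergence, impulsive noise, normalized least-mean-square (NLMS) algorithm, variable step-size.**

## I. Introduction

A single noise impulse can undo a long period of adaptation. The robust variable step-size NLMS (RVSS-NLMS) algorithm of Rey Vega, Rey, Benesty and Tressens [1] prevents this by bounding the energy of each update with a decreasing sequence $\delta_n$. That sequence is computed from the filter's own errors, which makes the analysis difficult.

The convergence theorem of [1] states that $\delta_n\to0$ almost surely if the normalized squared error is $\psi$-mixing and its probabilities of being small are not summable. These are hypotheses on the output of the algorithm, and they are not verified there. Convergence of the filter, to an unidentified limit, is then inferred from the vanishing of its increments. Section II shows that this inference can fail. The predictions $E[\delta_n]\asymp n^{-2}$ and zero limiting misalignment in [1] come from a model that neglects the variance of $\delta_n$. Similar step-size rules appear in [2]–[4]. The mean-square analysis in [3] uses the same approximation, and the argument in [4] presupposes that the step-size is reduced repeatedly.

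In this paper, all hypotheses concern the data. For ergodic inputs and independent zero-median noise with a positive density (A1 and A2 below), we obtain the following.

1. The filter converges almost surely to the true system (Theorem 1), and $n^2\delta_n$ has an explicit nondegenerate limit law (Theorem 2).
2. Under a tail condition on the input (A3), all moments of the misalignment tend to zero and $n^2E[\delta_n]$ tends to an explicit constant.
3. Under a Hölder condition and a rate for the input averages (A4), the exact almost sure exponent is found for every memory factor (Theorem 3). For memory factors above a critical value, so is the limit law of the misalignment (Theorem 4).

The closest rigorous results treat other step-sizes. Sign algorithms with prescribed gains are analyzed in [5], [6]. For gains $c/n$, a change of rate at a critical $c$ is classical [7]. Kesten's rule [8], [9] gives random gains that are asymptotically deterministic, while the multiplicative rule of [10] can stop short of the solution. The RVSS-NLMS gain has order $1/n$ and stays random at that order. We show that it converges to a self-similar process studied by Brennan and Durrett [11] and by Bertoin and Caballero [12]. The one-dimensional law of that process and its moments are known from these works and [13].

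We use the following notation. The unknown system is $w\in\mathbb R^M$, the input vector is $x_i$, and the observation is $x_i^Tw+v_i$. The filter is $\hat w_i$, the misalignment is $\tilde w_i=w-\hat w_i$, and the error is $e_i=x_i^T\tilde w_{i-1}+v_i$. We also write

$$a_i=\|x_i\|,\quad u_i=\frac{x_i}{a_i},\quad X_i=a_iu_iu_i^T,\quad y_i=u_i^T\tilde w_{i-1},\quad z_i=\frac{e_i}{a_i},\quad s_i=\operatorname{sign}v_i,\quad \gamma_i=\sqrt{\delta_i}.$$

Convergence in law is denoted by $\Rightarrow$, and $O_P$, $o_P$ denote orders in probability.

## II. The Algorithm and the Hypotheses

Fix any $\hat w_0$, $\delta_0>0$ and memory factor $0<\alpha<1$. Let $\psi_i$ be $z_i/\gamma_{i-1}$ clipped to $[-1,1]$. The algorithm [1, (9), (10)] is

$$\hat w_i=\hat w_{i-1}+\gamma_{i-1}\psi_iu_i,\tag{1}$$

$$\delta_i=\alpha\delta_{i-1}+(1-\alpha)\min(z_i^2,\delta_{i-1}).\tag{2}$$

Thus $\gamma_i=\gamma_{i-1}B(\psi_i)$, where $B(t)=\sqrt{\alpha+(1-\alpha)t^2}$. Step $i$ is an *NLMS update* if $|z_i|<\gamma_{i-1}$. Only these steps change $\gamma$.

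### A. Assumptions

The first two assumptions are used throughout.

**A1)** The input is stationary and ergodic, $x_i\ne0$ almost surely, $E[a_1]<\infty$, and $E[X_1]$ is positive definite.

**A2)** The noise is i.i.d., independent of the input, and has zero median. Its density $f$ is bounded, continuous and everywhere positive.

The next two are used only where stated.

**A3)** There are $0<a_-<a_+$ and $q>0$ such that $J_i=\mathbf 1\{a_-\le a_i\le a_+\}$ satisfies $P[J_1+\dots+J_n<qn]=O(n^{-p})$ for every $p$.

**A4)** $E[a_1^2]<\infty$, and there is $\beta\in(0,1/2]$ with two properties. First, $|f(t)-f(0)|\le C|t|^\beta$. Second, the averages of $X_i$ and of $a_i^2$ over $i\le n$ are almost surely within $O(n^{-\beta})$ of their expectations.

All the input conditions hold for a delay line fed with i.i.d. samples that have a density and four moments, since the input splits into $M$ i.i.d. subsequences. They also hold for stationary Gaussian autoregressive inputs. These are geometrically mixing, so the centered sums involved have $p$th moments $O(n^{p/2})$ [14].

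The noise conditions hold for Gaussian background noise plus any independent symmetric impulsive noise, and for symmetric stable noise. Note that A2 centers the noise at its median, whereas the model of [1] uses the mean.

Define

$$H=\frac{E[X_1]}{E[a_1]},\qquad \lambda=\lambda_{\min}(H),\qquad G=E[u_1u_1^T],\qquad \nu=2f(0)E[a_1].\tag{3}$$

Let $B$ also denote the random variable $B(t)$ with $t$ uniform on $(0,1)$, and put

$$m=-E[\log B]=1-\sqrt{\tfrac{\alpha}{1-\alpha}}\arctan\sqrt{\tfrac{1-\alpha}{\alpha}},\qquad b=E[B^{-1}]-1=\frac{\operatorname{artanh}\sqrt{1-\alpha}}{\sqrt{1-\alpha}}-1.\tag{4}$$

Pointwise comparison gives $(1-\alpha)/3=E[1-B^2]/2<1-E[B]<m<b$.

### B. Mixing of the Error Is Not Enough

Take $M=1$, $x_i=1$ and $\delta_0=1$. Let $e_i$ be i.i.d. and symmetric, with $e_i^2$ uniform on $(0,1)$, and define the dependent noise $v_i=e_i-\tilde w_{i-1}$. The hypotheses of [1, Theorem 2] hold.

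By (2), $E[1/\delta_n]\le1+n/\alpha$, so Fatou's lemma gives $\limsup n\delta_n>0$ almost surely. As $\delta_n$ is monotone, $\sum\delta_n=\infty$. By (2) again, the squared increments of $\hat w_n$ are not summable. Given their magnitudes, the increments have independent fair signs. Hence $\hat w_n$ almost surely fails to converge.

### C. Conventions

In the proofs we fix an input realization for which the countably many ergodic averages that we use converge. Then $\mathsf E$, $\mathsf P$ and $\|\cdot\|_p$ refer to the noise alone, and $\mathsf E_i$ conditions on $\mathcal F_i=\sigma(v_1,\dots,v_i)$. Almost sure limits and limit laws proved in this way also hold unconditionally. Unless stated otherwise, constants $C$ may depend on the input, and constants in almost sure $O(\cdot)$ bounds may be random.

For bounded $\phi$ vanishing outside $(-1,1)$,

$$\mathsf E_{i-1}\phi(z_i/\gamma_{i-1})=\gamma_{i-1}a_i\int_{-1}^1\phi(t)f\big(a_i(\gamma_{i-1}t-y_i)\big)\,dt.\tag{5}$$

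For nonincreasing $c_i\ge0$, summation by parts gives

$$\sum_{i\le n}c_i\xi_i\le c_1\max_{0\le k\le n}\sum_{i\le k}\xi_i,\tag{6}$$

$$\frac{\sum_{i\le n}c_i\xi_i}{\sum_{i\le n}c_i}\to\bar\xi\qquad\text{if }\ \sum c_i=\infty\ \text{ and }\ \frac1n\sum_{i\le n}\xi_i\to\bar\xi.\tag{7}$$

Both statements are pathwise, so they apply to the random weights $\gamma_i$.

## III. Almost Sure Convergence to the True System

Let $g(t)=E[\operatorname{sign}(t+v_1)]$, so that $g(0)=0$ and $g'(t)=2f(-t)>0$. Given $0<a_-<a_+$ and $0<q\le1$, define $J_i$ as in A3 and put $h(y)=y\,g(a_-y/2)\ge0$. Let $D$ be the least positive integer such that $J_1+\dots+J_n\ge qn$ for all $n\ge D$. The following lemma is proved in Appendix A.

*Lemma 1:* Assume A1, A2 and $D<\infty$. Then

$$\mathsf E_{i-1}\|\tilde w_i\|^2\le\|\tilde w_{i-1}\|^2-2\gamma_{i-1}J_ih(y_i)+9\delta_{i-1}.\tag{8}$$

For each $p\ge2$ there is $C_p$, independent of the input realization, such that

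$$\Big\|\sup_n\|\tilde w_n\|^2\Big\|_p+\Big\|\sum_i\gamma_{i-1}J_ih(y_i)\Big\|_p+\sup_n\|n\gamma_n\|_p\le C_pD.\tag{9}$$

Moreover, for $n\ge1$,

$$\mathsf E[1/\gamma_n]\le Cn.\tag{10}$$

Let $N_n$ count the NLMS updates up to time $n$, and let $\Gamma_n=\nu\sum_{i=1}^n\gamma_{i-1}$.

*Theorem 1:* Under A1 and A2, almost surely,

$$\hat w_n\to w,\qquad \delta_n=n^{-2+o(1)},\qquad N_n\sim\Gamma_n\sim\frac{\log n}{m}.\tag{11}$$

If A3 also holds, then $E\|\tilde w_n\|^p\to0$ for every $p>0$.

*Proof:* Choose $a_\pm$ with $E[J_1u_1u_1^T]$ positive definite, and $q<E[J_1]$. Then $D<\infty$ by the ergodic theorem. Apply Markov's inequality and the Borel–Cantelli lemma to (9) and (10) along $n=2^k$. By monotonicity, $\gamma_n=n^{-1+o(1)}$. Fatou's lemma and (10) give $\limsup n\gamma_n>0$, and so $\sum\gamma_n=\infty$.

By (8) and (9), $\|\tilde w_n\|^2-9\sum_{i\le n}\delta_{i-1}$ is a supermartingale bounded in $L^1$. Hence $\|\tilde w_n\|$ converges. Since $h(y)/y^2$ is bounded away from zero on bounded sets, (9) also gives $\sum\gamma_{i-1}J_iy_i^2<\infty$.

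Let $\xi_i$ be the least eigenvalue of $\sum_{l=i-\ell+1}^iJ_lu_lu_l^T$. By the ergodic theorem we can fix $\ell$ with $E[\xi_i]>0$. For $l$ in this range, $\|\tilde w_i-\tilde w_{l-1}\|\le\ell\gamma_{i-\ell}$. Therefore

$$\gamma_i\xi_i\|\tilde w_i\|^2\le2\sum_{l=i-\ell+1}^i\gamma_{l-1}J_ly_l^2+2\ell^3\gamma_{i-\ell}^3.$$

The right side is summable, whereas $\sum\gamma_i\xi_i=\infty$ by (7). Thus the limit of $\|\tilde w_n\|$ is zero.

Put $\omega(t)=\sup_{|s|\le t}|f(s)-f(0)|$. For every nonnegative sequence $\eta_i\to0$,

$$\frac1n\sum_{i\le n}a_i\,\omega(a_i\eta_i)\to0.\tag{12}$$

Indeed, the upper limit is at most $E[a_1\omega(a_1/k)]$ for every integer $k\geq1$. Now (5), (7) and (12) show that

$$\frac1{\Gamma_n}\sum_{i\le n}\mathsf E_{i-1}\phi(z_i/\gamma_{i-1})\to\frac12\int_{-1}^1\phi(t)\,dt.$$

A sum of uniformly bounded nonnegative adapted variables is almost surely asymptotic to the sum of their conditional means when the latter diverges [15]. Taking $\phi=1$ and $\phi(t)=-\log B(t)$ on $(-1,1)$ gives $N_n\sim\Gamma_n$ and $\log(\gamma_0/\gamma_n)\sim m\Gamma_n$. This proves (11).

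With the constants of A3, $D$ has all moments. The last claim follows from (9) by dominated convergence. □

## IV. Asymptotic Behavior of the Algorithm

The limit laws are built from independent copies $B_1,B_2,\dots$ of $B$ and independent unit exponential variables $\tau_0,\tau_1,\dots$. Put $\Pi_k=B_1\cdots B_k$ and $\sigma_k=\tau_0+\dots+\tau_{k-1}$, with $\Pi_0=1$ and $\sigma_0=0$. Define

$$T=\sum_{k\ge0}\Pi_k\tau_k,\qquad \Sigma_0=\sum_{k\ge0}\frac1{\Pi_k}\int_{\sigma_k}^{\sigma_{k+1}}e^{-sH}Ge^{-sH}\,ds.\tag{13}$$

By Minkowski's inequality, $T$ has all positive moments. By the law of large numbers, $\Sigma_0$ is finite when $m<2\lambda$, the only case in which it is used. Define the law of a scalar $Y$ and a matrix $\Sigma$ by

$$E[F(Y,\Sigma)]=\frac1mE\left[\frac{F(T,T\Sigma_0)}{T}\right],\qquad F\ge0.\tag{14}$$

Appendix B shows that this is a probability law.

### A. The Delta Sequence

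*Theorem 2:* Under A1 and A2, $\nu n\sqrt{\delta_n}\Rightarrow Y$. For integers $p\ge1$,

$$E[Y^p]=\frac{(p-1)!}{m\prod_{k=1}^{p-1}(1-E[B^k])}.\tag{15}$$

If A3 also holds, all these moments converge. In particular,

$$\lim_{n\to\infty}n^2E[\delta_n]=\frac1{\nu^2m(1-E[B])}.\tag{16}$$

The proof is in Appendix B. Equation (16) replaces the two-sided bound [1, (21)], obtained for an approximate recursion, by an exact limit for the algorithm itself. The relative variance of $Y$ is $m/(1-E[B])-1$. It is positive for every $\alpha$ and tends to zero as $\alpha\to1$, which supports the small-variance approximation of [1] for long memories.

### B. The Misalignment

*Theorem 3:* Under A1, A2 and A4, almost surely,

$$\limsup_{n\to\infty}\frac{\log\|\tilde w_n\|^2}{\log n}=-\min\Big(1,\frac{2\lambda}m\Big).\tag{17}$$

If $m>2\lambda$, then $e^{\lambda\Gamma_n}\tilde w_n$ converges almost surely to a nonzero random vector $w_*$ with $Hw_*=\lambda w_*$, and (17) holds as a limit.

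*Theorem 4:* Assume A1, A2, A4 and $m<2\lambda$. Then

$$\big(\nu n\sqrt{\delta_n},\ \nu\sqrt n\,\tilde w_n\big)\Rightarrow\big(Y,\ \Sigma^{1/2}Z\big),\tag{18}$$

where $Z$ is a standard Gaussian vector independent of $(Y,\Sigma)$.

These theorems are proved in Appendices C–E. For the mean square, $m<2\lambda$ is not enough to give the rate $1/n$.

*Corollary 1:* Assume the hypotheses of Theorem 4. If $b\ge2\lambda$, then $nE\|\tilde w_n\|^2\to\infty$. If $b<2\lambda$, then

$$\liminf_{n\to\infty}nE\|\tilde w_n\|^2\ge\frac{E[\operatorname{Tr}\Sigma]}{\nu^2}=\frac{\operatorname{Tr}[(2H-bI)^{-1}G]}{\nu^2m}.\tag{19}$$

*Proof:* Use a basis in which $H=\operatorname{diag}(\lambda_l)$. By (13) and (14),

$$E[\Sigma_{ll}]=\frac{G_{ll}}{m(1+2\lambda_l)}\sum_{k\ge0}\Big(\frac{1+b}{1+2\lambda_l}\Big)^k.$$

Here $G_{ll}>0$ by A1. Sum the series and apply Fatou's lemma to (18). □

## V. Practical Considerations

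Under A1, A2 and A4, the exponent (17) depends on neither the noise nor the initial conditions. It therefore gives a design rule for $\alpha$ from the input alone.

The rule of thumb in [1] is $\alpha=1-1/(\kappa M)$, with $\kappa$ adjusted empirically to the color of the input. Since

$$\frac{1-\alpha}3<m<b=\sum_{k\ge1}\frac{(1-\alpha)^k}{2k+1}<\frac{1-\alpha}{3\alpha},$$

the exponent in (17) is $-1$ when $\kappa\ge1/(6M\lambda)+1/M$, and is strictly worse when $\kappa\le1/(6M\lambda)$. As $\operatorname{Tr}H=1$, we have $M\lambda\le1$, with equality for white Gaussian input. This quantifies how much larger $\kappa$ must be for a colored input.

The algorithm is unchanged when $x_i$ and $v_i$ are divided by the same positive number. The theorems therefore cover bursty noise $v_i=\varsigma_iv_i^0$ with a random level $\varsigma_i>0$, provided that $(x_i/\varsigma_i,v_i^0)$ satisfies their hypotheses.

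## VI. Conclusion

Under A1 and A2, the RVSS-NLMS filter identifies the true system almost surely, while making only logarithmically many NLMS updates. Under A4 as well, its exponent changes at $m=2\lambda$, and its limit law for $m<2\lambda$ is a Gaussian mixture. We have not proved a mean-square upper bound matching (19), or a limit law for the misalignment at $m=2\lambda$. The regularization and the nonstationary controls of [1] are outside this analysis.

## Appendix A: Proof of Lemma 1

Until the last paragraph, constants do not depend on the input realization. We have

$$\|\tilde w_i\|^2=\|\tilde w_{i-1}\|^2-2\gamma_{i-1}y_i\psi_i+\delta_{i-1}\psi_i^2.$$

Since $\psi_i=\frac12\int_{-1}^1\operatorname{sign}(z_i+\gamma_{i-1}t)\,dt$,

$$\bar\psi_i:=\mathsf E_{i-1}\psi_i=\frac12\int_{-1}^1g\big(a_i(y_i+\gamma_{i-1}t)\big)\,dt.$$

If $|y_i|\ge2\gamma_{i-1}$, monotonicity of $g$ gives $y_i\bar\psi_i\ge J_ih(y_i)$. Otherwise both sides have modulus at most $2\gamma_{i-1}$. In either case $y_i\bar\psi_i\ge J_ih(y_i)-4\gamma_{i-1}$, which proves (8).

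Put

$$V_n=\max_{0\le i\le n}\|\tilde w_i\|^2,\qquad \Lambda_n=\sum_{i\le n}\gamma_{i-1}J_ih(y_i),\qquad Q_n=\sum_{i\le n}\delta_{i-1}.$$

These are bounded for each $n$. The same computation gives

$$\|\tilde w_n\|^2+2\Lambda_n\le\|\tilde w_0\|^2+9Q_n-2\sum_{i\le n}\gamma_{i-1}y_i(\psi_i-\bar\psi_i).$$

The last term is a martingale with quadratic variation at most $16Q_nV_n$. By the Burkholder and Doob inequalities, its running maximum has $L^p$ norm at most $C_p\|\sqrt{Q_nV_n}\|_p\le\frac12\|V_n\|_p+C_p'\|Q_n\|_p$. Bounding first $V_n$ and then $\Lambda_n$, we obtain

$$\|V_n\|_p+\|\Lambda_n\|_p\le C_p(1+\|Q_n\|_p).\tag{20}$$

We now bound $Q_n$ in terms of $\Lambda_n$. Fix $K>0$, and call step $i$ *active* if $J_i=1$ and $|y_i|\le K$. By (5) and the positivity of $f$, an active step has $|z_i|<\gamma_{i-1}/2$ with conditional probability at least $c_K\gamma_{i-1}$, where $c_K>0$. When this occurs, $\gamma$ is multiplied by at most $\theta=B(1/2)<1$.

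For $r>0$, the number of active steps with $\gamma_{i-1}\in(r\theta^{-k},r\theta^{-k-1}]$ is therefore stochastically dominated by a geometric variable with success probability $\min(1,c_Kr\theta^{-k})$. There are no such steps if $c_Kr\theta^{-k}>1$. Summing over $k\ge0$, the number $n_K(r)$ of active steps with $\gamma_{i-1}>r$ satisfies

$$\|n_K(r)\|_p\le C_{p,K}/r.\tag{21}$$

By (6), $\sum_{i\le n}\delta_{i-1}(q-J_i)\le\delta_0D$. Let $h_K=\inf_{|y|>K}h(y)>0$. Splitting the steps with $J_i=1$ into active and inactive ones gives

$$qQ_n\le\delta_0D+\int_0^{\gamma_0}2r\,n_K(r)\,dr+\frac{\gamma_0\Lambda_n}{h_K}.$$

The integral is bounded in $L^p$ by (21). Since $h_K\to\infty$ and the constant in (20) does not depend on $K$, a large $K$ lets us absorb the last term in (20). Letting $n\to\infty$ bounds the first two terms of (9).

For the third term, suppose that $n\ge D$ and $n\gamma_n>t$. Counting the steps $i\le n$ with $J_i=1$ gives

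$$qt\le\frac tn\,n_K(t/n)+\frac{\Lambda_\infty}{h_K}.$$

Hence $\mathsf P[n\gamma_n>t]\le(C_pD/t)^{p+1}$, and $\|n\gamma_n\|_p\le C_p'D$. For $n<D$, use $n\gamma_n\le\gamma_0D$.

Finally, (5) and $\gamma_i\ge\sqrt\alpha\,\gamma_{i-1}$ give $\mathsf E_{i-1}[1/\gamma_i-1/\gamma_{i-1}]\le Ca_i$. Summing proves (10). □

## Appendix B: Proof of Theorem 2

*The limit process.* Consider the Markov chain that stays at level $y$ for an exponential time of mean $1/y$ and then jumps to $yB$. Following [11], [12], we start it from infinity. Let the negative logarithms of the levels form a stationary renewal process on $\mathbb R$ with spacings distributed as $-\log B$. Visit the levels in decreasing order, with independent holding times as above. The expected time spent above $L$ is at most $C/L$, so this defines a process $\zeta(t)$, $t>0$. By stationarity, $c\zeta(c\,\cdot)$ has the law of $\zeta$ for each $c>0$. Put

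$$I(s,t)=\int_s^t\zeta(r)\,dr,\qquad \Sigma(t)=\int_0^t\zeta(s)^2e^{-I(s,t)H}Ge^{-I(s,t)H}\,ds.$$

We claim that $(\zeta(1),\Sigma(1))$ has the law (14). Let $F_t=F(t\zeta(t),t\Sigma(t))$. By scaling,

$$E\int_0^\infty F_t\,\mathbf 1\{1\le\zeta(t)\le e\}\frac{dt}t=E\Big[F_1\int_0^\infty\mathbf 1\{1\le\zeta(1)/t\le e\}\frac{dt}t\Big]=E[F_1].$$

The left side is a sum over the levels in $[1,e]$, whose logarithms have intensity $1/m$. By Campbell's formula, it equals $1/m$ times the expected integral of $F_t/t$ over the stay at level 1, for the renewal process with a point at the origin.

For that process, the earlier levels are $1/\Pi_k$, with holding times $\Pi_k\tau_k$, and the stay at level 1 lasts $\tau_0$. Since $E\int_0^{\tau_0}\phi(s)\,ds=E[\phi(\tau_0)]$, the expected integral equals the expectation of $F_t/t$ at the end of the stay. There $t=T$ and $\Sigma(t)=\Sigma_0$, which proves the claim.

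We have $T=\tau_0+B_1T'$, where $T'$ has the law of $T$ and is independent of $(\tau_0,B_1)$. Integration by parts in $\tau_0$ gives $E[T^p]=E[B^p]E[T^p]+pE[T^{p-1}]$. With (14), this proves (15).

*Lemma 2:* Assume A1 and A2, and fix $0<\epsilon<1$. On $[\epsilon,1]$ put

$$\zeta_n(t)=\nu n\gamma_{\lfloor nt\rfloor},\qquad W_n(t)=n^{-1/2}\sum_{\epsilon n<i\le nt}s_iu_i.$$

Then $(\zeta_n,W_n)\Rightarrow(\zeta,W)$, where $W$ is a Brownian motion with covariance $G$, starting from zero at time $\epsilon$ and independent of $\zeta$. The convergence is uniform for $W_n$. For $\zeta_n$ it means convergence of the finite list of jump times and levels.

*Proof:* Let $j=\lfloor\epsilon n\rfloor$, and consider the points $(i/n,\nu n|z_i|)$, $j<i\le n$. Take a continuous compactly supported $\phi$ on $[\epsilon,1]\times[0,\infty)$ and a vector step function $c(t)$. With $\mathrm i=\sqrt{-1}$, set

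$$\chi_i=\exp\big\{\mathrm i\phi(i/n,\nu n|z_i|)+\mathrm i\,n^{-1/2}s_ic(i/n)^Tu_i\big\}.$$

The conditional density of $z_i$ is $a_if(a_i(z-y_i))$, and $s_i$ is a fair sign. Hence

$$\mathsf E_{i-1}\chi_i=1-\frac{(c(i/n)^Tu_i)^2}{2n}+\frac{a_i}{nE[a_1]}\int_0^\infty\big(e^{\mathrm i\phi(i/n,r)}-1\big)\,dr+\rho_{n,i},$$

$$|\rho_{n,i}|\le Cn^{-3/2}(1+a_i)+Cn^{-1}a_i\,\omega\big(a_i(C/i+\|\tilde w_{i-1}\|)\big).$$

By (12), the sum of the $|\rho_{n,i}|$ tends to zero. Also $\max_{i\le n}a_i/n\to0$. Therefore, almost surely,

$$\prod_{i=j+1}^n\mathsf E_{i-1}\chi_i\to\chi:=\exp\Big\{-\frac12\int c^TGc\,dt+\iint(e^{\mathrm i\phi}-1)\,dr\,dt\Big\}\ne0.$$

It follows that $\mathsf E_j\prod\chi_i\to\chi$ in $L^1$. This is the principle of conditioning [16]: stop the martingale $\prod(\chi_i/\mathsf E_{i-1}\chi_i)$ just before the modulus of its predictable denominator falls below $|\chi|/2$. The stopped martingale is bounded and has conditional mean one, and the probability of stopping tends to zero.

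The sequence $W_n$ is tight, being a normalized sum of independent, centered, uniformly bounded vectors. Thus the points and $W_n$ converge to a unit Poisson process and an independent Brownian motion, and are asymptotically independent of $\mathcal F_j$.

By (2), a point of height $r$ changes the level $y$ of $\zeta_n$ to $yB(\min(r/y,1))$. Only the points below $\zeta_n(\epsilon)$ matter, and $\zeta_n(\epsilon)$ is tight in $(0,\infty)$ by Lemma 1. The Poisson process has finitely many such points, and almost surely none has height equal to the current level. By continuous mapping, every subsequential limit of $\zeta_n$ is the Markov chain above, with some initial law, and is independent of $W$.

To identify that law, pass to a further subsequence that converges on every $[\epsilon/k,1]$. By (10), the initial levels $y$ of these limits satisfy $E[1/y]\le C\epsilon/k$, so they tend to infinity in probability. The variable $-\log B$ has a density. By the renewal theorem, the levels below any fixed $L$ therefore converge in law to those of $\zeta$. The expected time spent above $L$ is at most $C/L$ for every initial level. Letting $k\to\infty$ and then $L\to\infty$ identifies the limit on $[\epsilon,1]$ with $\zeta$. □

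Taking $t=1$ gives $\nu n\gamma_n\Rightarrow Y$. Under A3, (9) bounds every moment of $n\gamma_n$, so the moments converge. This proves Theorem 2. □

## Appendix C: Linearization of the Recursion

From here on, A1, A2 and A4 are assumed. Define

$$R_j=\sum_{i>j}\gamma_{i-1}\big[\psi_i-g(x_i^T\tilde w_{i-1})\big]u_i,\qquad R_j^*=\sup_{i\ge j}\|R_i\|.$$

The variables $\operatorname{sign}e_i-g(x_i^T\tilde w_{i-1})$ are bounded martingale differences. By (2), almost surely,

$$\gamma_{i-1}|\psi_i-\operatorname{sign}e_i|=(\gamma_{i-1}-|z_i|)_+\le\frac{2(\gamma_{i-1}-\gamma_i)}{1-\alpha}.\tag{22}$$

So the series converges. Doob's inequality and (9), followed by the Borel–Cantelli lemma along powers of two, give

$$\mathsf E[(R_j^*)^2]\le\frac C{j+1},\qquad R_j^*\le j^{-1/2+o(1)}.\tag{23}$$

Let $A_i=X_i\,g(t)/t$ at $t=x_i^T\tilde w_{i-1}$, reading $g(0)/0$ as $2f(0)$. Then $\|A_i\|\le Ca_i$, and by A4,

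$$\|A_i-2f(0)X_i\|\le C(1+a_i^2)\|\tilde w_{i-1}\|^\beta.$$

The recursion (1) becomes

$$\tilde w_i=(I-\gamma_{i-1}A_i)\tilde w_{i-1}+R_i-R_{i-1}.\tag{24}$$

Put $\Phi(n,j)=(I-\gamma_{n-1}A_n)\cdots(I-\gamma_jA_{j+1})$. Whenever $U_i-R_i$ does not depend on $i$, iterating the recursion for $\tilde w_i-U_i$ gives

$$\tilde w_n=U_n+\Phi(n,j)(\tilde w_j-U_j)-\sum_{i=j+1}^n\Phi(n,i)\gamma_{i-1}A_iU_{i-1}.\tag{25}$$

The next lemma is pathwise. Its change of variables is a discrete form of the one used by Harris and Lutz [17].

*Lemma 3:* Let $A_i$ be any matrices with $\|A_i-2f(0)X_i\|\le\varepsilon_i(1+a_i^2)$. The following bounds hold uniformly in $0\le j\le n$.

(a) If $\varepsilon_i\to0$, then $\|\Phi(n,j)\|=O(e^{-\lambda'(\Gamma_n-\Gamma_j)})$ for every $\lambda'<\lambda$.

(b) If $\varepsilon_i\le Li^{-2c}$ with $0<c\le\beta/4$, then

$$\|\Phi(n,j)-e^{-(\Gamma_n-\Gamma_j)H}\|=O\big((1+j)^{-c}e^{-\lambda(\Gamma_n-\Gamma_j)}\big).\tag{26}$$

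The constant depends on the $A_i$ only through $L$.

*Proof:* Suppose that $\xi_i$ has partial sums $O(n^{1-\beta})$. Applying (6) to $\pm\xi_i$ on dyadic blocks and using (11) gives $\sum_{i>j}\gamma_{i-1}\xi_i=O(j^{-\beta/2})$. By A4, therefore,

$$S_j:=\sum_{i>j}\gamma_{i-1}(2f(0)X_i-\nu H)=O(j^{-\beta/2}),\qquad \sum_{i=j+1}^n\gamma_{i-1}(1+a_i^2)=O(1+\Gamma_n-\Gamma_j).\tag{27}$$

Direct multiplication shows that

$$(I-S_i)(I-\gamma_{i-1}A_i)=(I-\nu\gamma_{i-1}H)(I-S_{i-1})+\gamma_{i-1}\big[S_iA_i-\nu HS_{i-1}-A_i+2f(0)X_i\big].$$

Choose $j_0$ such that $\|S_i\|\le1/2$ for $i\ge j_0$. For $i>j_0$, the right side equals $(e^{-\nu\gamma_{i-1}H}+F_i)(I-S_{i-1})$, where

$$\|F_i\|=O\big(\gamma_{i-1}(1+a_i^2)(\varepsilon_i+i^{-\beta/2})\big).$$

Expand the product of these factors, using $\|e^{-tH}\|=e^{-\lambda t}$. For $j\ge j_0$,

$$\big\|(I-S_n)\Phi(n,j)(I-S_j)^{-1}-e^{-(\Gamma_n-\Gamma_j)H}\big\|\le e^{-\lambda(\Gamma_n-\Gamma_j)}\Big(\exp\Big\{C\sum_{i=j+1}^n\|F_i\|\Big\}-1\Big).$$

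In case (a), (27) bounds the sum by $o(1)(1+\Gamma_n-\Gamma_j)$ as $j\to\infty$. In case (b), the sum is $O(j^{-c})$. Finitely many initial factors affect only the constants. □

By (11), $\Gamma_n-\Gamma_i=m^{-1}\log(n/i)+o(\log n)$, uniformly in $1\le i\le n$. Use (25) with $j=0$ and $U=R$, together with (23) and Lemma 3(a). For $0<\lambda'<\lambda$,

$$\|\tilde w_n\|\le n^{o(1)}\Big(n^{-1/2}+n^{-\lambda'/m}+\sum_{i\le n}(i/n)^{\lambda'/m}i^{-3/2}a_i\Big).$$

Since $\sum_{i\le n}a_i=O(n)$, letting $\lambda'\uparrow\lambda$ gives

$$\|\tilde w_n\|\le n^{-r_0+o(1)},\qquad r_0=\min(1/2,\lambda/m).\tag{28}$$

Fix $c=\beta r_0/4\le1/16$ for the rest of the paper. By (28), the estimate (26) applies to (24).

We need one refinement of (23). The martingale differences $d_i=\operatorname{sign}e_i-s_i-g(x_i^T\tilde w_{i-1})$ have conditional variance at most $Ca_i\|\tilde w_{i-1}\|$, because the two signs can differ only when $|v_i|\le|x_i^T\tilde w_{i-1}|$. As $2c<r_0$, the series $\sum i^{1/2+c}\gamma_{i-1}d_iu_i$ has summable conditional variances and converges almost surely. Summation by parts and (22) give

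$$R_j=\sum_{i>j}\gamma_{i-1}s_iu_i+O(j^{-1/2-c}).\tag{29}$$

## Appendix D: Proof of Theorem 3

The upper bound is (28). Below, *with high probability* means with probability tending to one as $j\to\infty$.

*Step 1: The noise in a short window.* Fix $0<\eta<c$ and a unit vector $u_*$ with $Hu_*=\lambda u_*$. Put

$$k=j+\lfloor j^{1-\eta}\rfloor,\qquad \rho_j=j^{-1/2-\eta/2}.$$

Since $\eta<\beta$, the averages of $X_i$, of $a_i=\operatorname{Tr}X_i$ and of $a_i^2$ over $j<i\le k$ converge to their expectations. By (9), $\gamma_j\sum_{j<i\le k}a_i\to0$ in mean. By (5), with high probability the window contains no NLMS update. On that event, (29) gives

$$R_j-R_i=\gamma_j\sum_{l=j+1}^is_lu_l+O(j^{-1/2-c}),\qquad j\le i\le k.$$

The window average of $a_i(u_*^Tu_i)^2$ tends to $\lambda E[a_1]>0$. By the Cauchy–Schwarz inequality, the window average of $(u_*^Tu_i)^2$ is then bounded away from zero. Also, $j\gamma_j$ is tight in $(0,\infty)$. Doob's inequality and the Lindeberg central limit theorem now give

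$$\max_{j\le i\le k}\|R_i-R_j\|=O_P(\rho_j),\qquad \frac{\rho_j}{|u_*^T(R_k-R_j)|}=O_P(1).\tag{30}$$

*Step 2: The case $m\le2\lambda$.* Summing (24) gives $R_j=\tilde w_j-\sum_{i>j}\gamma_{i-1}A_i\tilde w_{i-1}$. On the event $\|\tilde w_n\|=O(n^{-1/2-\eta})$, this implies $R_j=o(\rho_j)$. By (30), that event is null. Letting $\eta\downarrow0$ proves (17) in this case.

*Step 3: Existence of $w_*$.* Let $m>2\lambda$, and let $P_*$ be the orthogonal projection onto the eigenspace of $\lambda$. By (23), (25) and (26), uniformly in $n\ge j$,

$$e^{\lambda\Gamma_n}\tilde w_n=e^{\lambda(\Gamma_n-\Gamma_j)}\Phi(n,j)\,e^{\lambda\Gamma_j}\tilde w_j+O\big(j^{\lambda/m-1/2+o(1)}\big).\tag{31}$$

The matrix $e^{\lambda(\Gamma_n-\Gamma_j)}\Phi(n,j)$ is bounded, and its limit points as $n\to\infty$ lie within $O(j^{-c})$ of $P_*$. Thus $e^{\lambda\Gamma_n}\tilde w_n$ is bounded, and all its limit points lie within $o(1)$ of $P_*e^{\lambda\Gamma_j}\tilde w_j$ as $j\to\infty$. It therefore converges to a vector $w_*$ in the range of $P_*$.

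*Step 4: A second run.* To prove $w_*\ne0$, we construct for each $j$ a second run, marked by primes, with the same input. Its noise equals the original noise up to time $j$ and is independent of it on $(j,k]$. For $i>k$, as long as the two step-size sequences have agreed, proceed as follows, given the past of both runs.

1. Draw $(\gamma_i,\gamma_i')$ from a maximal coupling of their conditional laws.
2. Draw $(s_i,s_i')$ from a maximal coupling of the law of $s_i$ given $\gamma_i$ and the law of $s_i'$ given $\gamma_i'$.
3. Draw $v_i$ from its law given $(\gamma_i,s_i)$, and likewise $v_i'$.

After a disagreement, use independent noises. Each run has the original law. All the preceding almost sure bounds thus hold for both runs, with constants that are tight in $j$.

By Step 1, the step-sizes agree up to time $k$ with high probability. At a coupled step, (5) and A4 bound the conditional probability of $\gamma_i\ne\gamma_i'$ by

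$$C\gamma_{i-1}(1+a_i^2)\big(\gamma_{i-1}+\|\tilde w_{i-1}\|+\|\tilde w'_{i-1}\|\big)^\beta.\tag{32}$$

The conditional probability of $s_i\ne s_i'$ is at most $Ca_i\gamma_{i-1}$. Indeed, an NLMS update has probability at most of that order, and conditioning on its absence changes the law of a fair sign by no more than that probability.

By (11) and (28), the sum of (32) over $i>k$ tends to zero in probability. So does $\sum_{i>k}i^{3/4}\delta_{i-1}a_i$. For nonnegative variables $\xi_i$ adapted to the joint past, stopping gives

$$\mathsf P\Big[\sum\xi_i\ge1\Big]\le t+\mathsf P\Big[\sum\mathsf E_{i-1}\xi_i>t\Big],\qquad t>0.$$

Hence, with high probability, $\gamma_i=\gamma_i'$ for all $i$ and $\sum_{i>k}i^{3/4}\gamma_{i-1}|s_i-s_i'|<1$. We work on this event. By (29),

$$\sup_{i\ge k}i^{1/2+c}\|R_i-R_i'\|=O_P(1).\tag{33}$$

*Step 5: The two limits differ.* The difference $\Delta_i=\tilde w_i-\tilde w_i'$ satisfies (24), with $R-R'$ in place of $R$. The factor $g(t)/t$ is replaced by the difference quotient of $g$ between $x_i^T\tilde w_{i-1}$ and $x_i^T\tilde w'_{i-1}$. By A4 and (28), Lemma 3(b) applies to these matrices with $L=O_P(1)$.

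In the window, the variables $s_i-s_i'$ are independent with variance two. The proof of (30) therefore also applies to $R-R'$. Since $\Delta_j=0$ and $\gamma_j\sum_{j<i\le k}a_i=o_P(1)$, (25) gives

$$\Delta_k=(R_k-R_k')-(R_j-R_j')+o_P(\rho_j).$$

Now apply (25) to $\Delta$ from time $k$, multiply by $e^{\lambda(\Gamma_n-\Gamma_k)}$, and let $n\to\infty$. By (33), the terms containing $R-R'$ are bounded by

$$O_P(1)\Big(k^{-1/2-c}+\sum_{i>k}e^{\lambda(\Gamma_i-\Gamma_k)}\gamma_{i-1}a_i\,i^{-1/2-c}\Big)=O_P(j^{-1/2-c/2})=o_P(\rho_j).$$

Here we used (11), $\lambda/m<1/2$ and $\eta<c$. With (26), it follows that

$$e^{-\lambda\Gamma_k}u_*^T(w_*-w_*')=u_*^T\Delta_k+o_P(\rho_j).$$

By the second part of (30) for $R-R'$, we conclude that $w_*\ne w_*'$ with high probability.

Finally, the event $\{w_*=0\}$ can be approximated in probability by events in $\mathcal F_j$. The runs have the same law and coincide up to time $j$, so the same events approximate $\{w_*'=0\}$. Therefore

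$$\mathsf P[w_*=0]=\lim_{j\to\infty}\mathsf P[w_*=w_*'=0]=0.$$

Together with $\Gamma_n\sim m^{-1}\log n$, this completes the proof. □

## Appendix E: Proof of Theorem 4

Fix $0<\epsilon<1$ and let $j=\lfloor\epsilon n\rfloor$.

*Step 1: The contribution after time $j$.* Use (25) with $U_i=R_i-R_j$. By (29) and Lemma 2, $\nu\sqrt n\,U_{\lfloor nt\rfloor}$ converges in law, uniformly on $[\epsilon,1]$ and jointly with $\zeta_n$, to $\mathcal U(t)=-\int_\epsilon^t\zeta\,dW$. This integral is a finite linear combination of increments of $W$.

By (26) and (28), we may replace $\Phi(n,i)$ by $e^{-(\Gamma_n-\Gamma_i)H}$ and $A_i$ by $2f(0)X_i$ in the sum in (25), with error $o_P(n^{-1/2})$. Moreover, $(nE[a_1])^{-1}\sum_{i\le nt}X_i\to tH$ uniformly, and the $X_i$ are positive semidefinite. Hence, jointly with $\zeta_n(1)\Rightarrow\zeta(1)$,

$$\nu\sqrt n\big(\tilde w_n-\Phi(n,j)\tilde w_j\big)\Rightarrow\mathcal U(1)-\int_\epsilon^1e^{-I(t,1)H}\zeta(t)H\,\mathcal U(t)\,dt=-\int_\epsilon^1e^{-I(t,1)H}\zeta(t)\,dW(t).$$

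Given $\zeta$, the limit is centered Gaussian, and its covariance increases to $\Sigma(1)$ as $\epsilon\downarrow0$. It remains to show that, for each $t>0$,

$$\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\mathsf P\big[\sqrt n\,\|\Phi(n,j)\tilde w_j\|>t\big]=0.\tag{34}$$

*Step 2: A lower bound for $\Gamma_n-\Gamma_l$.* Put $b_p=E[B^{-p}]-1$. As $p\downarrow0$, $b_p/p\to m<2\lambda$. We can therefore choose $0<p\le1/2$ and $\eta>0$ such that

$$s:=\frac{b_p+\eta/\nu}{\lambda}<2p.$$

Define

$$Q_i=(\gamma_i^{-1}+\eta i)^p,\qquad \pi_i=(1+\eta\gamma_{i-1})\,\mathsf E_{i-1}\big[(\gamma_{i-1}/\gamma_i)^p\big],\qquad L_{l,n}=\prod_{i=l+1}^n\pi_i^{-1}.$$

Since $Q_i\le(\gamma_{i-1}/\gamma_i)^p(1+\eta\gamma_{i-1})Q_{i-1}$, the sequence $Q_nL_{l,n}$, $n\ge l$, is a supermartingale. We have $Q_n\ge(\eta n)^p$, and $\mathsf E[Q_l]\le Cl^p$ for $l\ge1$ by (10). Hence

$$\mathsf E[L_{l,n}]\le C(l/n)^p.\tag{35}$$

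By (5) and A4,

$$\log\pi_i\le\gamma_{i-1}\big[\eta+2f(0)b_pa_i+C(1+a_i^2)(\gamma_{i-1}+\|\tilde w_{i-1}\|)^\beta\big].$$

The contribution of the last term is summable by (28). The series $\sum\gamma_{i-1}(2f(0)a_i-\nu)$ converges, by taking traces in (27). Thus, almost surely and uniformly in $l\le n$,

$$e^{-\lambda(\Gamma_n-\Gamma_l)}=O\big(L_{l,n}^{1/s}\big).\tag{36}$$

*Step 3: The contribution before time $j$.* Express $\tilde w_j$ by (25) from time zero, and multiply by $\Phi(n,j)$. Group the sum into the blocks $(j_{k+1},j_k]$, where $j_k=\lfloor2^{-k}j\rfloor$. By (27), $\sum_{i\le l}e^{-\lambda(\Gamma_l-\Gamma_i)}\gamma_{i-1}a_i$ is bounded in $l$. So (26) and (36) give

$$\sqrt n\,\|\Phi(n,j)\tilde w_j\|=O\big(\sqrt n\,e^{-\lambda\Gamma_n}+\Xi\big),\qquad \Xi=\sum_{k:\,j_k\ge1}L_{j_k,n}^{1/s}\sqrt n\,R^*_{j_{k+1}},$$

with a random constant independent of $n$ and $\epsilon$. The first term tends to zero because $\lambda/m>1/2$.

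For the second, use the subadditivity of $t^{s/2}$, the Cauchy–Schwarz inequality, (23) and (35):

$$\mathsf E[\Xi^{s/2}]\le\sum_k\big(\mathsf E[L_{j_k,n}]\big)^{1/2}\Big(\mathsf E\big[(\sqrt nR^*_{j_{k+1}})^s\big]\Big)^{1/2}\le C\sum_k(j_k/n)^{p/2-s/4}\le C'\epsilon^{p/2-s/4}.$$

The exponent is positive, so (34) follows. Since $(\zeta(1),\Sigma(1))$ has the law (14), this proves (18). □
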